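# Comparing Signs: A Short Proof of the Expxorcist Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Suggala, Kolar and Ravikumar on the Expxorcist graphical model bounds the error of every local stationary point of a non-convex, group-penalized likelihood. Existing proofs of such bounds split the error along the true support and estimate the two parts separately. We give a proof that does not split the error. The estimate and its error differ in only a few blocks, hence so do their sign vectors, and one application of the Cauchy–Schwarz inequality finishes the argument. The proof requires half the original regularization level and gives one third of the original constant.

## 1 Introduction

Let $X=(X_1,\dots,X_p)$ be a random vector whose conditional independence graph has node set $V=\{1,\dots,p\}$. In the Expxorcist model of Suggala, Kolar and Ravikumar [1], the law of each coordinate given the others is an exponential family with an unknown sufficient statistic. This extends the parametric construction of [2]. The model is fitted one node at a time, by minimizing a non-convex loss plus a group lasso penalty. The main result of [1], their Theorem 2, states that under a local curvature condition every stationary point near the truth has error $O(\sqrt d\,\lambda_n)$. Here $d$ is the degree of the node and $\lambda_n$ is the regularization parameter. Our aim is to simplify the proof of this theorem.

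We first review how bounds of this type are proved. For convex problems, the standard approach [3, 4] decomposes the error into its parts on and off the true support, and shows that it lies in a cone where the first part controls the second. The proof in [1] uses this cone and treats two regions, a scheme that also appears in [5]. It excludes stationary points outside the cone, and then those inside the cone that are far from the truth.

A second line of work handles stationary points in one pass. [6] combine the first-order condition with a convexity inequality for the penalty, and then decompose the resulting difference of penalties along the support. [7] treats local curvature conditions, [8] treat weakly decomposable norms, and [9] is a recent instance of the same argument. For convex losses, [10] obtain the decomposed inequality directly from the KKT conditions. Specialized to the present problem, this line of work needs no cone and gives the shortest earlier proof we know. We write it out in Section 4.

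A third approach works through a well-chosen subgradient. [11] compare the subgradient at the estimate with a subgradient at the target, selected to norm the off-support part of the error. They then use monotonicity of the subdifferential and bound the on-support and off-support terms separately. Norming functionals play a related role in [12].

All of these arguments keep separate accounts for two parts of the error. We borrow from [11] the idea of choosing a second subgradient, but we take it *at the error vector*. It can be chosen to agree with the subgradient at the estimate in all but $d+1$ blocks. The noise, the curvature tolerance and the penalty then combine into a single inner product with the difference of the two subgradients, a vector of length at most $2\sqrt{d+1}$. The fact that the estimate equals the error off the support is classical. To our knowledge this way of using it is new, though a step so elementary may have been noticed before.

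## 2 Regularized Node-Conditional Likelihood Estimation

We recall the estimator of [1]. Fix a node $s$, let $\mathcal N_s$ be its true neighborhood, and let $d=|\mathcal N_s|$. After the re-parametrization in [1], the conditional density at $s$ is

$$
\mathbb P(X_s\mid X_{-s})\propto\exp\Big\{B^*_s(X_s)\Big(1+\sum_{t\ne s}B^*_t(X_t)\Big)+C_s(X_s)\Big\},
$$

where $C_s$ is known and $B_t^*=0$ for $t\notin\mathcal N_s\cup\{s\}$. Each unknown function is approximated by $B_t=\sum_{k=1}^m\alpha_{t,k}\phi_k$, where the $\phi_k$ come from a uniformly bounded orthonormal basis. The parameter $\alpha=(\alpha_t)_{t\in V}$ thus consists of $p$ blocks in $\mathbb R^m$.

**Optimization objective:** Given samples $X^{(1)},\dots,X^{(n)}$, the loss is

$$
\mathcal L(\alpha)=\frac1n\sum_{i=1}^n\Big\{-B_s(X_s^{(i)})\Big(1+\sum_{t\neq s}B_t(X_t^{(i)})\Big)+A(X^{(i)}_{-s};\alpha)\Big\},
$$

with $A$ the conditional log partition function. The estimation problem, Equation (8) of [1], is

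$$
\min_\alpha\ \mathcal L(\alpha)+\lambda_n\mathcal R(\alpha),\qquad \mathcal R(\alpha)=\sum_{t\in V}\|\alpha_t\|_2. \tag{1}
$$

Let $\alpha^*$ collect the first $m$ coefficients of the true functions $B_t^*$. Our $\mathcal L$ and $\alpha^*$ are written $\mathcal L_{s,m}$ and $\alpha^*_{\mathbf m}$ in [1]. The error bound uses only two features of the model: $\mathcal L$ is differentiable, and $\alpha^*$ vanishes outside the $d+1$ blocks indexed by $S=\mathcal N_s\cup\{s\}$.

## 3 Statistical Properties

**Notation:** We write $\mathbb B_2(x,r)$ for the closed Euclidean ball and $\mathcal R^*(\alpha)=\max_t\|\alpha_t\|_2$ for the norm dual to $\mathcal R$. Call $w\in\mathbb R^m$ a *sign* of $x\in\mathbb R^m$ if

$$
\|w\|_2\le1\quad\text{and}\quad\langle w,x\rangle=\|x\|_2 .
$$

The sign of $x\neq0$ is $x/\|x\|_2$, and every vector in the unit ball is a sign of $0$. The subdifferential $\partial\mathcal R(\alpha)$ consists of the vectors $v$ such that $v_t$ is a sign of $\alpha_t$ for every $t$.

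A point $\hat\alpha$ is *stationary* for (1) if $\nabla\mathcal L(\hat\alpha)+\lambda_nv=0$ for some $v\in\partial\mathcal R(\hat\alpha)$. As in [1], we use only the consequence

$$
\langle\nabla\mathcal L(\hat\alpha)+\lambda_nv,\ \hat\alpha-\alpha^*\rangle\le0 . \tag{2}
$$

This also holds at stationary points of (1) constrained to any convex set containing $\alpha^*$, so those are covered as well.

The following restricted strong convexity condition is Assumption 1 of [1].

**Assumption 1.** *There are $r_m,c,\kappa>0$ such that, with $\epsilon=c\sqrt{m\log(p)/n}$,*

$$
\langle\nabla\mathcal L(\alpha^*+\Delta)-\nabla\mathcal L(\alpha^*),\Delta\rangle\ge\kappa\|\Delta\|_2^2-\epsilon\,\mathcal R(\Delta)\qquad\text{for all }\Delta\in\mathbb B_2(0,r_m).
$$

We now state the bound. All proofs are in the Appendix.

**Theorem 1.** *Suppose Assumption 1 holds and $\lambda_n\ge\mathcal R^*(\nabla\mathcal L(\alpha^*))+\epsilon$. Then every stationary point $\hat\alpha$ of (1) in $\mathbb B_2(\alpha^*,r_m)$ satisfies*

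$$
\|\hat\alpha-\alpha^*\|_2\le\frac{2}{\kappa}\sqrt{d+1}\,\lambda_n .
$$

The main theorem of [1] is the special case below, stated there with $6\sqrt2$ in place of $2\sqrt2$.

**Corollary 2** (Theorem 2 of [1]). *Suppose Assumption 1 holds, $d\ge1$, and $\lambda_n\ge2\mathcal R^*(\nabla\mathcal L(\alpha^*))+2c\sqrt{m\log(p)/n}$. Then every stationary point $\hat\alpha$ of (1) in $\mathbb B_2(\alpha^*,r_m)$ satisfies*

$$
\|\hat\alpha-\alpha^*\|_2\le\frac{2\sqrt2}{\kappa}\sqrt d\,\lambda_n .
$$

The probabilistic and Sobolev rates in Corollaries 3 and 4 of [1] use their Theorem 2 only through its statement, so Corollary 2 can be substituted there.

**Discussion on isolated nodes:** The condition $d\ge1$ is implicit in [1], whose proof uses $d+1\le2d$. It cannot be dropped. For $d=0$ the bound would assert exact recovery, which is false in general (Appendix B.1). Theorem 1 gives a valid bound in this case too.

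**Discussion on the constant:** Over the class of differentiable losses satisfying its hypotheses, the constant $2$ in Theorem 1 is optimal (Appendix B.2). We do not claim optimality for the particular likelihood of Section 2.

## 4 Connections to Decomposability Arguments

To make the comparison concrete, we specialize the argument of [6, 8] to (1) and remove everything this setting does not need. Write $\Delta=\hat\alpha-\alpha^*$ and $\mu=\mathcal R^*(\nabla\mathcal L(\alpha^*))+\epsilon\le\lambda_n$, and let $\Delta_S$ be the restriction of $\Delta$ to the blocks in $S$. Then

$$
\begin{aligned}
\kappa\|\Delta\|_2^2
&\le\mu\mathcal R(\Delta)-\lambda_n\langle v,\Delta\rangle &&\text{(hypotheses)}\\
&\le\mu\mathcal R(\Delta)+\lambda_n\big(\mathcal R(\alpha^*)-\mathcal R(\hat\alpha)\big)&&\text{(convexity of $\mathcal R$)}\\
&\le\mu\mathcal R(\Delta)+\lambda_n\big(\mathcal R(\Delta_S)-\mathcal R(\Delta_{S^c})\big)&&\text{(split $\hat\alpha$, triangle inequality)}\\
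&=(\lambda_n+\mu)\mathcal R(\Delta_S)-(\lambda_n-\mu)\mathcal R(\Delta_{S^c})&&\text{(split $\Delta$)}\\
&\le(\lambda_n+\mu)\mathcal R(\Delta_S)&&\text{(discard the second part)}\\
&\le(\lambda_n+\mu)\sqrt{d+1}\,\|\Delta\|_2&&\text{(Cauchy–Schwarz on $S$).}
\end{aligned}
$$

The route of [10] skips the second line by bounding $\langle v,\Delta\rangle$ separately on $S$ and $S^c$.

Our proof shares the first line, with $\lambda_n$ in place of $\mu$. It then observes that the right side *equals* $\lambda_n\langle u-v,\Delta\rangle$ for any $u\in\partial\mathcal R(\Delta)$, and goes straight to Cauchy–Schwarz. The comparison of penalty values and the quantities $\mathcal R(\Delta_S)$ and $\mathcal R(\Delta_{S^c})$ never arise. What remains is the inequality

$$
\kappa\|\Delta\|_2\le\lambda_n\operatorname{dist}\big(v,\partial\mathcal R(\Delta)\big),
$$

whose derivation is valid for every norm $\mathcal R$ and every target $\alpha^*$. The block structure and sparsity enter only when we count the blocks of $v$ that must be changed to reach $\partial\mathcal R(\Delta)$.

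The longer argument does retain information that ours discards. When $\lambda_n>\mu$, it has the factor $\lambda_n+\mu$ in place of $2\lambda_n$, and its fourth line also bounds $\mathcal R(\Delta)$. The theorem of [1] needs neither refinement.

## 5 Conclusion

The Expxorcist error bound follows from the observation that a sparse shift changes few signs. Comparing the signs of the estimate with those of its error proves the theorem in one chain of three inequalities, with no cone, case distinction or decomposition of the error.

## Appendix

## A Proofs of the Error Bounds

### A.1 Proof of Theorem 1

*Proof.* Let $\Delta=\hat\alpha-\alpha^*$ and let $v$ be as in (2). For $t\notin S$ we have $\Delta_t=\hat\alpha_t$, so $v_t$ is already a sign of $\Delta_t$. Replace each of the other $d+1$ blocks of $v$ by a sign of $\Delta_t$, and call the result $u$. Then $\mathcal R(\Delta)=\langle u,\Delta\rangle$. Since signs have length at most one, $\|u-v\|_2\le2\sqrt{d+1}$. Hence

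$$
\kappa\|\Delta\|_2^2\ \le\ \langle\nabla\mathcal L(\hat\alpha),\Delta\rangle+\lambda_n\mathcal R(\Delta)\ \le\ \lambda_n\langle u-v,\Delta\rangle\ \le\ 2\lambda_n\sqrt{d+1}\,\|\Delta\|_2 .
$$

The first inequality is Assumption 1 together with $-\langle\nabla\mathcal L(\alpha^*),\Delta\rangle\le\mathcal R^*(\nabla\mathcal L(\alpha^*))\mathcal R(\Delta)\le(\lambda_n-\epsilon)\mathcal R(\Delta)$. The second is (2), and the third is Cauchy–Schwarz. The claimed bound follows. $\square$

### A.2 Proof of Corollary 2

*Proof.* The condition on $\lambda_n$ implies the one in Theorem 1, and $d+1\le2d$. $\square$

## B Examples

These examples support the two discussions in Section 3. The proofs above do not use them.

### B.1 Isolated nodes

Take $p\geq2$, any model in which $s$ is isolated and $\alpha^*\ne0$, and any sample. Set $\kappa=1$ and $r_m=2\|\alpha^*\|_2$. Let $M$ be the maximum of the continuous function $\|\nabla\mathcal L\|_2$ on $\mathbb B_2(\alpha^*,r_m)$, and choose $c$ so that $\epsilon=2M+r_m$. For $\|\Delta\|_2\le r_m$, using $\|\Delta\|_2\le\mathcal R(\Delta)$,

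$$
\langle\nabla\mathcal L(\alpha^*+\Delta)-\nabla\mathcal L(\alpha^*),\Delta\rangle\ge-2M\|\Delta\|_2\ge\|\Delta\|_2^2-\epsilon\,\mathcal R(\Delta).
$$

So Assumption 1 holds, and $\lambda_n=2M+2\epsilon$ meets the condition of Corollary 2. The point $0$ lies in $\mathbb B_2(\alpha^*,r_m)$. It is stationary because every block of $-\nabla\mathcal L(0)/\lambda_n$ has length at most one. Its error is $\|\alpha^*\|_2>0$, so no bound proportional to $\sqrt d$ holds at $d=0$.

### B.2 Optimality of the constant

Let $w$ have unit blocks on $S$ and zero blocks elsewhere. For $0<\epsilon<\lambda_n$, put

$$
\alpha^*=\frac{2\lambda_n}{\kappa}w,\qquad \mathcal L(\alpha)=\frac\kappa2\|\alpha-\alpha^*\|_2^2+(\lambda_n-\epsilon)\langle w,\alpha\rangle,\qquad\hat\alpha=\frac\epsilon\kappa w .
$$

Assumption 1 holds for every radius, and $\mathcal R^*(\nabla\mathcal L(\alpha^*))+\epsilon=\lambda_n$. The point $\hat\alpha$ is stationary, since $w\in\partial\mathcal R(\hat\alpha)$ and $\nabla\mathcal L(\hat\alpha)=-\lambda_nw$. Its error is $(2\lambda_n-\epsilon)\sqrt{d+1}/\kappa$, which tends to the bound of Theorem 1 as $\epsilon\to0$.
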